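\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\gap}{\mathrm{gap}}
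\newcommand{\gmin}{\mathrm{gap}_{\min}}
\newcommand{\Reg}{\mathrm{Regret}}
\DeclareMathOperator*{\argmax}{argmax}
\allowdisplaybreaks

\title{Logarithmic Regret for Reinforcement Learning\\ with One Model per Episode}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A positive sub-optimality gap is known to give logarithmic regret in linear MDPs and linear mixture MDPs. The algorithms that achieve this add a bonus at every state, so their policies need not be optimal for any MDP in the class. We ask whether logarithmic regret is possible for \emph{proper} algorithms, which follow an optimal policy of a single model in each episode. We first show that choosing the model optimistically fails. The original UCRL-VTR algorithm has $\Omega(\sqrt K)$ regret over $K$ episodes on a five-state MDP with gap $1/4$, whatever its confidence radius. ELEANOR has $\Omega(\sqrt{K/\log K})$ regret on a three-state MDP with the same gap. We then show that following the most \emph{uncertain} plausible model gives $\tilde O(d^2H^3/\gmin\cdot\log^3K)$ regret in linear mixture MDPs, where $d$ is the dimension, $H$ is the horizon and $\gmin$ is the minimal gap. Finally, the two classes differ computationally. Linear MDPs admit a polynomial-time proper algorithm with logarithmic regret. For linear mixture MDPs, no polynomial-time proper algorithm achieves even $K^{1-c}$ regret unless $\mathsf{NP}=\mathsf{RP}$.
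\end{abstract}

\section{Introduction}

When a Markov decision process (MDP) has too many states to visit one by one, a reinforcement learning (RL) algorithm has to generalize. It usually does so by assuming that the environment belongs to a known, structured class. The most direct way to use such a class is to pick one of its members at the start of each episode and act optimally for that member. Borrowing a term from PAC learning, we call these algorithms \emph{proper}. Examples are optimistic planning over a confidence set of models \citep{ayoub2020,liu2022}, value-biased maximum likelihood \citep{kumar1982} and posterior sampling \citep{osband2013}.

Two linear classes have been studied most. Linear MDPs \citep{jin2020} are handled by model-free methods, and linear mixture MDPs \citep{jia2020,ayoub2020} by model-based methods. For both classes, \citet{he2021} showed that a positive minimal sub-optimality gap $\gmin$ reduces the regret over $T$ steps from order $\sqrt T$ to a power of $\log T$. Their bounds are $\tilde O(d^3H^5/\gmin\cdot\log T)$ for LSVI-UCB and $\tilde O(d^2H^5/\gmin\cdot\log^3T)$ for a version of UCRL-VTR, where $d$ is the dimension and $H$ is the horizon.

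Neither algorithm is designed to be proper. Each adds a bonus at every state-action pair, which amounts to using a different parameter at every pair. The original UCRL-VTR \citep[Algorithm 1]{ayoub2020} instead follows the one model in its confidence set that has the largest value at the initial state. The bonus form is usually regarded as a computational relaxation of this rule, and both forms have $\sqrt T$-type regret. The logarithmic analysis, however, needs optimism at every state, and a single model cannot in general provide that. This leads us to ask:
\begin{center}
\emph{Is logarithmic regret possible when each episode follows a single model?}
\end{center}

We answer this question for both classes. Write $K=T/H$ for the number of episodes.
\begin{itemize}
\item \textbf{Optimism fails.} On a linear mixture MDP with $d=2$ and $\gmin=1/4$, the original UCRL-VTR has $\Omega(H\sqrt K)$ regret. So does every rule that picks a model at least as valuable as the least-squares or maximum likelihood estimate, and so does optimism over valid confidence sets of any shape (Theorem~\ref{thm:opt}). A similar bound holds for ELEANOR in linear MDPs (Theorem~\ref{thm:eleanor}), which answers a question of \citet{papini2021} in the negative.
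\item \textbf{Another proper rule succeeds.} Following the plausible model whose optimal policy is most uncertain gives $\tilde O(d^2H^3/\gmin\cdot\log^3T)$ regret in linear mixture MDPs. The same algorithm is minimax optimal up to logarithms when there is no gap (Theorem~\ref{thm:mix}).
\item \textbf{The two classes differ computationally.} Linear MDPs have a polynomial-time proper algorithm with logarithmic regret (Theorem~\ref{thm:lin}). In linear mixture MDPs, proper learning with regret $K^{1-c}$ is NP-hard, even for $H=4$ and a constant gap (Theorem~\ref{thm:np}).
\end{itemize}
As far as we know, these are the first gap-dependent logarithmic bounds for proper algorithms in the two classes. They also show that the bonus relaxation has a statistical role: it can reduce the regret from $\sqrt K$ to a power of $\log K$.

\medskip
\noindent\textbf{Notation} We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. Vectors are in bold, $\|\xb\|$ is the Euclidean norm, and $\|\xb\|_{\Lambda}^2=\xb^\top\Lambda\xb$. For distributions $P,Q$ on a countable set, $Pf$ is the mean of $f$ under $P$, and $D(P,Q)=\sum_s(\sqrt{P(s)}-\sqrt{Q(s)})^2\in[0,2]$ is the squared Hellinger distance. Logarithms are natural. The symbol $\tilde O$ hides logarithmic factors other than the displayed powers of $\log T$ or $\log K$.

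\section{Related Work}

\noindent\textbf{Gap-dependent regret.} Non-asymptotic logarithmic bounds for tabular episodic MDPs were proved by \citet{simchowitz2019} and refined by \citet{dann2021}. Following \citet{he2021}, \citet{velegkas2022} treated general function classes, and \citet{zhang2024} removed the dependence on $T$ from the high-probability bound for linear MDPs. \citet{zhang2026} obtained $\tilde O(d^2H^3/\gmin+d^6H^5)$ expected regret for linear MDPs and a lower bound of $\Omega(dH^3\log K/\gmin)$. All of these upper bounds use confidence widths at individual state-action pairs. \citet{papini2021} proved constant regret for the proper algorithm ELEANOR \citep{zanette2020} under a spanning condition on the features, with a bound that depends on a minimum eigenvalue. They left open whether ELEANOR has a logarithmic bound in terms of the gaps. Our decomposition of the regret at the first mistake comes from \citet{dann2021} and \citet{zhang2026}.

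\medskip
\noindent\textbf{Optimistic models and bonuses.} \citet{neu2020} showed that optimism over models is dual to optimism with bonuses when the confidence set is a product over state-action pairs. Confidence sets for a shared parameter are not products, and we show that the two forms then behave very differently. \citet{lattimore2017} showed that optimism misses the optimal coefficient of $\log T$ in linear bandits. In that setting the two forms coincide, and both have regret polynomial in $d$, $1/\gmin$ and $\log T$. Optimizing over coupled uncertainty sets is known to be NP-hard \citep{dani2008,wiesemann2013}. Our hardness result applies to every proper algorithm, in the spirit of \citet{pitt1988}.

\medskip
\noindent\textbf{Other exploration rules.} Querying the most uncertain of the plausible maximizers is a known device in bandit problems \citep{contal2013,saha2021}. Guarantees that hold for every round were studied by \citet{liu2024}. The analysis of likelihood confidence sets in Hellinger distance is standard \citep{zhang2006,foster2021,liu2022}, and \citet{wang2024} combined it with a variance recursion to obtain second-order bounds for model-based RL. We use these tools together with the counting argument of \citet{russo2013}. Our model-free algorithm acts as in linear Thompson sampling \citep{agrawal2013,abeille2017}. An optimistic critic is also paired with a parametric actor by \citet{lin2026}, who study the sample complexity of finding a near-optimal policy.

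\section{Preliminaries}

An episodic MDP has a countable state space $\cS$, a finite action space $\cA$, a horizon $H$, deterministic rewards $r_h:\cS\times\cA\to[0,1]$ and transition kernels $\PP_h(\cdot|s,a)$. A policy is a map $\pi:\cS\times[H]\to\cA$. Its value $V_h^\pi(s)$ is the expected reward from step $h$ to step $H$ when $s_h=s$. With $[\PP_hV](s,a)=\sum_{s'}\PP_h(s'|s,a)V(s')$ and $V^*_{H+1}=0$, the optimal values satisfy
\[
Q_h^*=r_h+\PP_hV^*_{h+1},\qquad V_h^*(s)=\max_aQ_h^*(s,a).
\]
A policy is \emph{optimal} if it selects a maximizer of $Q_h^*(s,\cdot)$ at every $(s,h)$.

In episode $k$ the learner is shown an initial state $s_1^k$, which may depend on earlier episodes. It then chooses a policy $\pi_k$ and observes the resulting states $s_h^k$, actions $a_h^k$ and rewards. We set $T=KH$ and
\[
\Reg(K)=\sum_{k=1}^K\big(V_1^*(s_1^k)-V_1^{\pi_k}(s_1^k)\big).
\]
Let $\gap_h(s,a)=V_h^*(s)-Q_h^*(s,a)$, and let $\gmin$ be the infimum of the positive gaps. Ties between optimal actions are allowed. Bounds containing $1/\gmin$ assume $\gmin>0$, and our algorithms do not know its value.

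\begin{definition}[Proper algorithm]
An algorithm is \emph{proper} for a class of MDPs if every $\pi_k$ is an optimal policy of some MDP in the class.
\end{definition}

\section{Model-free RL}

We begin with the linear MDPs of \citet{jin2020}.

\begin{assumption}\label{as:lin}
There is a known map $\bphi:\cS\times\cA\to\RR^d$ with $\|\bphi(s,a)\|\le1$ such that $\PP_h(s'|s,a)=\la\bphi(s,a),\bm\nu_h(s')\ra$ and $r_h(s,a)=\la\bphi(s,a),\bm\mu_h\ra$. The unknown parameters satisfy $\|\bm\mu_h\|\le\sqrt d$ and $\|\sum_{s'}V(s')\bm\nu_h(s')\|\le\sqrt d$ for all $V:\cS\to[-1,1]$.
\end{assumption}

\begin{remark}\label{rem:greedy}
The optimal policies of this class are exactly the policies that are greedy for linear functions $\la\bphi,\wb_h\ra$. One direction holds because $Q_h^*$ is linear. For the other, the vector $\vb=\sum_{s'}\bm\nu_1(s')$ satisfies $\la\bphi,\vb\ra\equiv1$. Fix a state $s^\circ$ and take $\bm\nu'_h(s')=\vb\ind\{s'=s^\circ\}$ and $\bm\mu'_h=\vb/2+\wb_h/(2+2\|\wb_h\|)$. This MDP satisfies Assumption~\ref{as:lin}, and its optimal policies are the greedy ones.
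\end{remark}

\subsection{Algorithm}

Algorithm~\ref{alg:lin} keeps the value iteration of LSVI-UCB, but the bonus enters only the regression targets. Actions are greedy for a randomly perturbed linear function. The algorithm is proper by Remark~\ref{rem:greedy}, and its running time is polynomial in $d$, $|\cA|$ and $T$. We abbreviate $\bphi_h^j=\bphi(s_h^j,a_h^j)$ and $r_h^j=r_h(s_h^j,a_h^j)$.

\begin{algorithm}[ht]
\caption{Optimistic value iteration with a perturbed linear actor}\label{alg:lin}
\begin{algorithmic}[1]
\FOR{$k=1,\dots,K$}
\STATE Observe $s_1^k$ and set $V_{H+1}^k=0$
\FOR{$h=H,\dots,1$}
\STATE $\Lambda_h^k=\Ib+\sum_{j<k}\bphi_h^j(\bphi_h^j)^\top$ and $\wb_h^k=(\Lambda_h^k)^{-1}\sum_{j<k}\bphi_h^j\big(r_h^j+V_{h+1}^k(s_{h+1}^j)\big)$
\STATE $b_h^k(s,a)=\beta\|\bphi(s,a)\|_{(\Lambda_h^k)^{-1}}$ and $\bar V_h^k(s)=\max_a\{\la\bphi(s,a),\wb_h^k\ra+b_h^k(s,a)\}$
\STATE Let $V_h^k$ be $\bar V_h^k$ truncated to $[0,H]$
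\STATE Draw $\gb_h^k\sim N(0,\Ib)$ and set $\tilde\wb_h^k=\wb_h^k+\beta(\Lambda_h^k)^{-1/2}\gb_h^k$
\ENDFOR
\STATE Follow $\pi_k(s,h)=\argmax_a\la\bphi(s,a),\tilde\wb_h^k\ra$, breaking ties in a fixed order
\ENDFOR
\end{algorithmic}
\end{algorithm}

We compare it with ELEANOR \citep{zanette2020}, the optimistic proper algorithm for this class. In episode $k$, ELEANOR maximizes $\max_a\la\bphi(s_1^k,a),\bar\wb_1\ra$ over $\bar\wb_1,\dots,\bar\wb_H$, subject to
\begin{equation}\label{eq:eleanor}
\Big\|\bar\wb_h-(\Lambda_h^k)^{-1}\sum_{j<k}\bphi_h^j\Big(r_h^j+\max_a\la\bphi(s_{h+1}^j,a),\bar\wb_{h+1}\ra\Big)\Big\|_{\Lambda_h^k}^2\le\alpha_{k,h},
\qquad\sup_{s,a}|\la\bphi(s,a),\bar\wb_h\ra|\le L.
\end{equation}
Here $\bar\wb_{H+1}=0$, and $L\ge1$ is a bound on the values. It then acts greedily for $\la\bphi,\bar\wb_h\ra$.

\subsection{Regret Analysis}

\begin{theorem}\label{thm:lin}
There are absolute constants $c,C$ such that, under Assumption~\ref{as:lin}, Algorithm~\ref{alg:lin} with $\beta=cdH\sqrt{\log(2dT)}$ satisfies
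\[
\EE[\Reg(K)]\le\frac{Cd^3H^4\log^2(2dT)\log(2|\cA|T)}{\gmin}.
\]
\end{theorem}

No bound of this form holds for ELEANOR.

\begin{theorem}\label{thm:eleanor}
Let $\alpha\ge1$ and $K\ge10^8\alpha$. Run ELEANOR with any $\alpha_{k,h}\le\alpha$ and any tie-breaking rule. There is a linear MDP with three states, two actions, $d=4$, $H=2$, a fixed initial state and $\gmin=1/4$ on which, with probability at least $1/3$,
\[
\Reg(K)\ge\frac{1}{16000}\sqrt{K/\alpha}.
\]
\end{theorem}

\begin{remark}
For constant $d$ and $H$, the prescribed radii have $\alpha=O(\log(K/\delta))$, so the regret is $\Omega(\sqrt{K/\log(K/\delta)})$. This rules out every bound polynomial in $d$, $H$, $1/\gmin$ and $\log(K/\delta)$. It is consistent with the constant regret bound of \citet{papini2021}, because the instance has a state whose probability shrinks with $K$.
\end{remark}

\section{Model-based RL}

We now turn to linear mixture MDPs, normalized as in \citet{he2021}.

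\begin{assumption}\label{as:mix}
The rewards, a number $C_{\btheta}$ and a map $\bphi(s'|s,a)\in\RR^d$ are known. For every $V:\cS\to[0,1]$, the vector $\bphi_V(s,a)=\sum_{s'}\bphi(s'|s,a)V(s')$ has norm at most $1$. Let $\Theta$ be the set of $\btheta$ with $\|\btheta\|\le C_{\btheta}$ for which $P_{\btheta}(\cdot|s,a)=\la\bphi(\cdot|s,a),\btheta\ra$ is a probability distribution for every $(s,a)$. Then $\PP_h=P_{\btheta_h^*}$ for some unknown $\btheta_h^*\in\Theta$.
\end{assumption}

The set $\Theta$ is compact, and taking $V\equiv1$ shows that $C_{\btheta}\ge1$. A \emph{model} is a tuple $M=(\btheta_1,\dots,\btheta_H)\in\Theta^H$. We write $V^\pi_{M,h}$ and $V^*_{M,h}$ for its values, $\EE_{M,\pi}$ for expectations over its trajectories, and $M^*$ for the true model.

\subsection{Algorithm}

Algorithm~\ref{alg:mix} maintains nested likelihood confidence sets $\cC_{k,h}$. It measures the uncertainty of a state-action pair, and of a policy in a model, by
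\begin{align}
\omega_{k,h}(s,a)&=\sup_{\btheta,\btheta'\in\cC_{k,h}}D\big(P_{\btheta}(\cdot|s,a),P_{\btheta'}(\cdot|s,a)\big),\notag\\
U_k(M,\pi)&=\EE_{M,\pi}\Big[\min\Big\{1,\sum_{h=1}^H\omega_{k,h}(s_h,a_h)\Big\}\,\Big|\,s_1=s_1^k\Big].\notag
\end{align}
A pair $(M,\pi)$ is a \emph{candidate} in episode $k$ if $M\in\prod_h\cC_{k,h}$ and $\pi$ is optimal for $M$. The algorithm follows a candidate of nearly maximal uncertainty. It never compares the values of two models.

\begin{algorithm}[ht]
\caption{Following the most uncertain plausible model}\label{alg:mix}
\begin{algorithmic}[1]
\STATE Set $\cC_{1,h}=\Theta$ for all $h\in[H]$
\FOR{$k=1,\dots,K$}
\STATE Observe $s_1^k$, and let $\bar U_k$ be the supremum of $U_k$ over all candidates
\STATE Choose a candidate $(M_k,\pi_k)$ with $U_k(M_k,\pi_k)\ge\bar U_k/2$, and follow $\pi_k$
\FOR{$h=1,\dots,H$}
\STATE $\ell_{k,h}(\btheta)=\sum_{j\le k}\log P_{\btheta}(s_{h+1}^j|s_h^j,a_h^j)$
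\STATE $\cC_{k+1,h}=\{\btheta\in\cC_{k,h}:\ell_{k,h}(\btheta)\ge\sup_{\btheta'\in\cC_{k,h}}\ell_{k,h}(\btheta')-\beta\}$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Regret Analysis}

\begin{theorem}\label{thm:mix}
Under Assumption~\ref{as:mix}, run Algorithm~\ref{alg:mix} with $\beta=2+2\log(H/\delta)+2d\log(1+4dC_{\btheta}K^2)$. Let $R=Cd^2H^3\log^3(2dC_{\btheta}T/\delta)$, where $C$ is a large enough absolute constant. With probability at least $1-2\delta$,
\[
\Reg(K)\le\min\Big\{\frac{R}{\gmin},\ \sqrt{RK}\Big\}.
\]
If the initial state is always $s_1$, then on the same event every episode $k\in[K]$ satisfies
\[
V_1^*(s_1)-V_1^{\pi_k}(s_1)\le\min\Big\{\frac{R}{k\cdot\gmin},\ \sqrt{\frac Rk}\Big\}.
\]
\end{theorem}

\begin{remark}
The gap-dependent bound is smaller by a factor $H^2$ than that of \citet{he2021} for the bonus form of UCRL-VTR. It has the same order as the leading term of \citet{zhang2026} for linear MDPs, and it has no additive term. The gap-free bound matches the $\Omega(d\sqrt{H^3K})$ lower bound of \citet{zhou2021} up to logarithms.
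\end{remark}

Next we show that the usual way of choosing the model cannot give such a result. The \emph{value-targeted loss} of a model $M$ before episode $k$ is
\[
\sum_{j<k}\sum_{h=1}^H\Big([P_{\btheta_h}V^*_{M_j,h+1}](s_h^j,a_h^j)-V^*_{M_j,h+1}(s_{h+1}^j)\Big)^2.
\]

\begin{definition}\label{def:opt}
An algorithm is \emph{model-optimistic} if each $\pi_k$ is optimal for a model $M_k$ with $V^*_{M_k,1}(s_1^k)\ge V^*_{\hat M_k,1}(s_1^k)$. Here $\hat M_k$ is a model minimizing the value-targeted loss or the negative log-likelihood, with or without a ridge penalty.
\end{definition}

The original UCRL-VTR and optimistic maximum likelihood are model-optimistic for every choice of radii, because their confidence sets contain $\hat M_k$. So is any rule that maximizes a positive multiple of the value minus the loss. The next theorem holds whether the algorithm searches over all models or, as in \citet{ayoub2020}, only over those with $\btheta_1=\dots=\btheta_H$.

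\begin{theorem}\label{thm:opt}
Let $H\ge3$, and let $\epsilon_1,\epsilon_2,\dots$ be a finite or infinite sequence of positive numbers with $\sum_k\epsilon_k^2\le1/256$. There is a time-homogeneous linear mixture MDP with two actions, $d=C_{\btheta}=2$ and $\gmin=1/4$, and there are initial states $s_1^k$ determined by $\epsilon_k$, such that the following statements hold.
\begin{itemize}
\item[(a)] For every model-optimistic algorithm, with probability at least $1/8$,
\[
\Reg(K)\ge\frac{H-2}{4}\Big(\sum_{k=1}^K\epsilon_k-4\Big)\quad\text{for all }K.
\]
\item[(b)] Suppose $\pi_k$ is optimal for a maximizer of $V^*_{M,1}(s_1^k)$ over a data-dependent set of models. Suppose that, whichever model is true, it lies in all of these sets with probability at least $1-\delta$. Then, with probability at least $3/4-\delta$, we have $\Reg(K)=\frac{H-2}{4}\sum_{k\le K}\epsilon_k$ for all $K$.
\end{itemize}
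\end{theorem}

\begin{remark}
The choice $\epsilon_1=\dots=\epsilon_K=1/(16\sqrt K)$ gives five states, a fixed initial state and regret $\Omega(H\sqrt K)$. The order $\sqrt K$ in the upper bound of \citet{ayoub2020} is therefore tight even under a constant gap. The choice $\epsilon_k=1/(32\sqrt k\log(ek))$ gives a single MDP and a single sequence of initial states with regret $\Omega(H\sqrt K/\log K)$ for all large $K$. So the dependence on $K$ is not logarithmic even if the constant may depend on the instance.
\end{remark}

In the instance, one unknown scalar has a very small effect at a common state and a large effect of the opposite sign at a rare state. The common state dominates the value, so optimism pushes the scalar in the direction that is pessimistic at the rare state. The only decision is made at the rare state, and the common state is too uninformative to correct the error. A bonus algorithm avoids this by using opposite values of the scalar at the two states.

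Algorithm~\ref{alg:mix} is not computationally efficient. Our last result shows that this cannot be avoided. Consider finite instances in which $\bphi$ and $r$ are given as tables of rational numbers, and let $n$ be the size of the input.

\begin{theorem}\label{thm:np}
Let $c>0$. Suppose that, on all linear mixture MDPs with two actions, $H=4$, $C_{\btheta}\le d^2$ and $\gmin\ge1/4$, a randomized algorithm is proper, runs in time $\mathrm{poly}(n,K)$ and has expected regret at most $\mathrm{poly}(n)K^{1-c}$. Then $\mathsf{NP}=\mathsf{RP}$.
\end{theorem}

On the same inputs, the bonus form of UCRL-VTR with values truncated to $[0,H]$ runs in polynomial time and has regret polynomial in $n$ and $\log K$ \citep{he2021}.

\section{Proof of the Main Results}\label{sec:proof}

This section proves Theorem~\ref{thm:mix}. The other theorems are proved in Appendix~\ref{app:main}, and the supporting lemmas in Appendix~\ref{app:lemmas}.

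\subsection{Proof of Theorem \ref{thm:mix}}

We proceed in three steps.

\medskip
\noindent\textbf{Step 1: Decompose the regret at the first mistake}

Run a policy $\pi$ from $s_1$ in the true MDP. Let $\tau$ be the first step with $\gap_\tau(s_\tau,a_\tau)>0$, and let $\tau=H+1$ if there is no such step. Define $X=V_\tau^*(s_\tau)-V_\tau^\pi(s_\tau)$.

\begin{lemma}\label{lem:first}
In every MDP, $V_1^*(s_1)-V_1^\pi(s_1)=\EE X\le\min\{\EE X^2/\gmin,\ \sqrt{\EE X^2}\}$.
\end{lemma}

Let $Z_k$ denote $\EE X^2$ for the policy $\pi_k$ and the initial state $s_1^k$. It suffices to bound $\sum_kZ_k$.

\medskip
\noindent\textbf{Step 2: Bound $Z_k$ by the uncertainty of the executed policy}

Write $D_{j,h}(\btheta)=D\big(P_{\btheta}(\cdot|s_h^j,a_h^j),\PP_h(\cdot|s_h^j,a_h^j)\big)$.

\begin{lemma}\label{lem:conf}
With probability at least $1-\delta$, for all $k\in[K]$ and $h\in[H]$, we have $\btheta_h^*\in\cC_{k,h}$, and every $\btheta\in\cC_{k,h}$ satisfies $\sum_{j<k}D_{j,h}(\btheta)\le2\beta$.
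\end{lemma}

Call this event $\Omega$. Let $u_k=U_k(M^*,\pi_k)$ be the uncertainty of the executed policy in the true MDP. The next lemma takes the place of optimism.

\begin{lemma}\label{lem:key}
On $\Omega$, every $k\in[K]$ satisfies $u_k/20\le\bar U_k\le40u_k$ and $Z_k\le3\cdot10^4H^2u_k$.
\end{lemma}

\noindent\textbf{Step 3: Sum the uncertainties}

\begin{lemma}\label{lem:sum}
On $\Omega$, every $h\in[H]$ satisfies
\[
\sum_{k=1}^K\omega_{k,h}(s_h^k,a_h^k)\le4+132\,\beta d\log(1+16C_{\btheta}^2K^3)\log(2K).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
Let $W_k=\min\{1,\sum_h\omega_{k,h}(s_h^k,a_h^k)\}$. Its conditional mean given the past, $s_1^k$ and $\pi_k$ is $u_k$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\big(\sum_{j\le k}(u_j/2-W_j)\big)$ is a supermartingale. Hence, with probability at least $1-\delta$,
\[
\sum_{k=1}^Ku_k\le2\sum_{k=1}^KW_k+2\log(1/\delta).
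\]
Work on the intersection of this event with $\Omega$. Lemma~\ref{lem:sum} and the choice of $\beta$ give
\begin{equation}\label{eq:sumu}
\sum_{k=1}^Ku_k=O\big(d^2H\log^3(2dC_{\btheta}T/\delta)\big).
\end{equation}
By Lemma~\ref{lem:key}, $\sum_kZ_k\le R$. Lemma~\ref{lem:first} and the Cauchy--Schwarz inequality now give the regret bound.

Suppose the initial state is fixed. The confidence sets are nested, so both the set of candidates and the widths shrink with $k$. Thus $\bar U_k$ is nonincreasing, and Lemma~\ref{lem:key} gives
\[
u_k\le20\bar U_k\le\frac{20}{k}\sum_{j\le k}\bar U_j\le\frac{800}{k}\sum_{j\le k}u_j.
\]
With \eqref{eq:sumu} and Lemma~\ref{lem:key}, this yields $Z_k\le R/k$ when $C$ is large enough. The bound for episode $k$ follows from Lemma~\ref{lem:first}.
\end{proof}

\subsection{Proof of the Key Technical Lemma}

We use a simulation lemma whose constants do not depend on the horizon.

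\begin{lemma}\label{lem:sim}
Let $M,M'$ be two models whose step-$i$ kernels at each $(s,a)$ are within squared Hellinger distance $\omega_i(s,a)$. Run a policy $\pi$ from a state $s$ at step $h$, and let $W=\min\{1,\sum_{i=h}^H\omega_i(s_i,a_i)\}$ and $u=\EE_{M,\pi}W$. Then
\[
\EE_{M',\pi}W\le20u\qquad\text{and}\qquad|V^\pi_{M,h}(s)-V^\pi_{M',h}(s)|\le19H\sqrt u.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
On $\Omega$, both $M^*$ and $M_k$ lie in $\prod_h\cC_{k,h}$. Lemma~\ref{lem:sim} therefore applies to them in either order, with $\omega_i=\omega_{k,i}$. This gives
\[
u_k\le20U_k(M_k,\pi_k)\le20\bar U_k,\qquad\bar U_k\le2U_k(M_k,\pi_k)\le40u_k.
\]

Let $\tilde\pi$ agree with $\pi_k$ wherever $\pi_k$ takes an optimal action of $M^*$, and let it take some optimal action of $M^*$ elsewhere. Then $(M^*,\tilde\pi)$ is a candidate, so
\begin{equation}\label{eq:cand}
U_k(M^*,\tilde\pi)\le\bar U_k\le40u_k.
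\end{equation}
For a policy $\pi$, put $u_h^\pi(s)=\EE_{M^*,\pi}[\min\{1,\sum_{i\ge h}\omega_{k,i}(s_i,a_i)\}\,|\,s_h=s]$, with $u^\pi_{H+1}=0$. Because $\pi_k$ is optimal for $M_k$, we have $V^{\tilde\pi}_{M_k,h}\le V^{\pi_k}_{M_k,h}$ at every state. Hence, for every $(s,h)$,
\begin{align}
0\le V_h^*(s)-V_h^{\pi_k}(s)
&\le\big(V^{\tilde\pi}_{M^*,h}(s)-V^{\tilde\pi}_{M_k,h}(s)\big)+\big(V^{\pi_k}_{M_k,h}(s)-V^{\pi_k}_{M^*,h}(s)\big)\notag\\
&\le19H\Big(\sqrt{u_h^{\tilde\pi}(s)}+\sqrt{u_h^{\pi_k}(s)}\Big),\label{eq:local}
\end{align}
where the last inequality is Lemma~\ref{lem:sim}.

The time $\tau$ is the first step at which $\pi_k$ and $\tilde\pi$ disagree. So $(\tau,s_\tau)$ has the same law in $M^*$ under both policies. By the Markov property, $\EE[u_\tau^\pi(s_\tau)]\le U_k(M^*,\pi)$ for both $\pi=\pi_k$ and $\pi=\tilde\pi$. Squaring \eqref{eq:local} at $(\tau,s_\tau)$ and using \eqref{eq:cand}, we obtain
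\[
Z_k\le2\cdot19^2H^2\big(U_k(M^*,\tilde\pi)+u_k\big)\le722\cdot41\,H^2u_k\le3\cdot10^4H^2u_k.\qedhere
\]
\end{proof}

\section{Conclusion}

Logarithmic regret is possible with one model per episode in both linear classes, but the standard optimistic choice of that model does not achieve it. In linear mixture MDPs the most uncertain plausible model does, and no efficient proper algorithm can unless $\mathsf{NP}=\mathsf{RP}$. In linear MDPs a randomized linear actor achieves it in polynomial time. We do not know whether a proper algorithm for linear MDPs can reach the order $d^2H^3/\gmin$.

\appendix

\section{Additional Proofs of the Main Results}\label{app:main}

\subsection{Proof of Theorem \ref{thm:lin}}

Define $e_h^k(s,a)=\bar V_h^k(s)-\la\bphi(s,a),\wb_h^k\ra+b_h^k(s,a)\ge0$. On the event of Lemma~\ref{lem:jin}, backward induction gives $V_h^*\le V_h^k\le\bar V_h^k$. On the same event, every action $a$ satisfies
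\[
\bar V_h^k(s)\le e_h^k(s,a)+r_h(s,a)+[\PP_hV_{h+1}^k](s,a).
\]
Unrolling this along $\pi_k$ gives $V_h^*(s)-V_h^{\pi_k}(s)\le\EE_{\pi_k}[\sum_{i\ge h}e_i^k(s_i,a_i)\,|\,s_h=s]$. By Lemma~\ref{lem:first} and the Cauchy--Schwarz inequality, the regret of episode $k$ is at most $(H/\gmin)\,\EE_{\pi_k}\sum_he_h^k(s_h,a_h)^2$. The event fails with probability at most $1/T$, so
\begin{equation}\label{eq:linreg}
\EE[\Reg(K)]\le1+\frac{H}{\gmin}\,\EE\sum_{k,h}e_h^k(s_h^k,a_h^k)^2.
\end{equation}

Fix $(k,h)$, and condition on the earlier episodes and on $s_1^k,\dots,s_h^k$. The vector $\gb=\gb_h^k$ is still standard normal. Put
\[
m_a=\la\bphi(s_h^k,a),\wb_h^k\ra,\qquad\xb_a=\beta(\Lambda_h^k)^{-1/2}\bphi(s_h^k,a),\qquad F=\max_a\{m_a+\la\xb_a,\gb\ra\}.
\]
Let $\bar V=\bar V_h^k(s_h^k)=\max_a\{m_a+\|\xb_a\|\}$, $\xb=\xb_{a_h^k}$ and $B^2=\EE\|\xb\|^2$. As a function of $\gb$, $F$ is Lipschitz with gradient $\xb$ almost everywhere. Lemma~\ref{lem:poincare} therefore gives $\mathrm{Var}(F)\le B^2$. Considering the action that attains $\bar V$ shows that $\Pr(F\ge\bar V)\ge\Pr(N(0,1)\ge1)>1/9$. Chebyshev's inequality then gives $\bar V-\EE F\le3B$, and so
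\[
\EE(\bar V-F)_+^2\le(3B+B)^2=16\,\EE\|\xb\|^2.
\]

Let $G$ be the maximum of $|\la\xb_a,\gb\ra|/\|\xb_a\|$ over all $(k,h,a)$, with $0/0=0$. Each nonzero ratio is conditionally the absolute value of a standard normal variable. Hence $\EE e^{G^2/4}\le\sqrt2|\cA|T$, and $\EE G^2\le4\log(2|\cA|T)$ by Jensen's inequality. Moreover,
\[
e_h^k(s_h^k,a_h^k)=(\bar V-F)+\la\xb,\gb\ra+\|\xb\|\le(\bar V-F)_++(G+1)\|\xb\|.
\]
By Lemma~\ref{lem:ellip}, the sum of $\|\xb\|^2$ over all $(k,h)$ is always at most $2Hd\beta^2\log(1+K)$. Therefore
\[
\EE\sum_{k,h}e_h^k(s_h^k,a_h^k)^2\le\big(32+2\,\EE(G+1)^2\big)\cdot2Hd\beta^2\log(1+K).
\]
Substituting this into \eqref{eq:linreg} and using $\gmin\le H$ proves the theorem.\qed

\subsection{Proof of Theorem \ref{thm:eleanor}}

\noindent\textbf{The instances.} The states are the initial state $x$, a common state $y$ and a rare state $z$. The two actions are identical at $x$ and at $y$. The features of $x$, $y$, $(z,1)$ and $(z,2)$ are the four unit vectors. At step 1 all rewards are zero, and the next state is $z$ with probability $p=1/(2000\sqrt{\alpha K})$ and $y$ otherwise. At step 2 the next state is $x$, and the reward is $0$ at $x$ and $1/4$ at $y$. At $z$ one action is \emph{good}, with reward $1/2$, and the other is \emph{bad}, with reward $1/4$. The two choices of the good action give two linear MDPs, each with $\gmin=1/4$.

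\medskip
\noindent\textbf{ELEANOR repeats the bad action.} Suppose that, before episode $k$, state $y$ has been visited $m$ times and state $z$ has been visited $n$ times, always with the bad action. Suppose also that
\begin{equation}\label{eq:rare}
1\le n<\tfrac1{32}\sqrt{m/\alpha}.
\end{equation}
We claim that $\pi_k$ takes the bad action at $z$ in step 2.

The step-2 constraint in \eqref{eq:eleanor} says that the coordinates of $\bar\wb_2$ have the form
\[
w_y=\frac{m}{4(m+1)}+\xi_y,\qquad w_{\rm bad}=\frac{n}{4(n+1)}+\xi_{\rm bad},\qquad w_{\rm good}=\xi_{\rm good},\qquad w_x=\xi_x,
\]
where $(m+1)\xi_y^2+(n+1)\xi_{\rm bad}^2+\xi_{\rm good}^2+\xi_x^2\le\alpha_{k,2}$. Let $J=mw_y+n\max\{w_{\rm bad},w_{\rm good}\}$. Given $\bar\wb_2$, the largest objective allowed by the step-1 ellipsoid is
\[
\frac{J}{m+n+1}+\sqrt{\frac{\alpha_{k,1}}{m+n+1}}.
\]
By \eqref{eq:rare} we have $\sqrt{\alpha/m}<1/32$. Also $|w_y|\le1/4+1/32$ and $|w_{\rm bad}|,|w_{\rm good}|\le2\sqrt\alpha$. The displayed quantity thus has absolute value at most $1/4+1/32+1/16+1/32<1\le L$. So the bound $L$ is inactive at step 1, and every solution of the program maximizes $J$.

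Consider a feasible point with $w_{\rm good}\ge w_{\rm bad}$. Then $\xi_{\rm good}-\xi_{\rm bad}\ge1/8$, so $\zeta=(\xi_{\rm good}^2+\xi_{\rm bad}^2)^{1/2}$ is at least $1/(8\sqrt2)$. We also have $w_{\rm good}\le\zeta$ and $\xi_y\le\sqrt{(\alpha_{k,2}-\zeta^2)/(m+1)}$. Let $J'$ be the value of $J$ at the feasible point with $\xi_y=\sqrt{\alpha_{k,2}/(m+1)}$ and all other perturbations zero. Then
\[
J-J'\le n\zeta-\frac{m\zeta^2}{2\sqrt{\alpha(m+1)}}\le\zeta\Big(n-\frac1{32}\sqrt{m/\alpha}\Big)<0.
\]
Hence every solution has $w_{\rm good}<w_{\rm bad}$, which proves the claim.

\medskip
\noindent\textbf{The probability bound.} Let $N_j$ be the number of visits to $z$ in the first $j$ episodes. Let $E$ be the event that $N_{\lfloor K/2\rfloor}\ge1$ and $N_j\le\sqrt{j/\alpha}/64$ for all $j\le K$. Since $pK\ge5$, the first condition fails with probability at most $e^{-2}$. For the second, split $[K]$ into the ranges $(2^{-i-1}K,2^{-i}K]$ and apply Markov's inequality to $N_{\lfloor2^{-i}K\rfloor}$. The failure probability is at most
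\[
\sum_{i\ge0}\frac{64\,p\,2^{-i}K}{\sqrt{2^{-i-1}K/\alpha}}=\frac{64\sqrt2}{2000}\sum_{i\ge0}2^{-i/2}<0.16.
\]
Thus $\Pr(E)\ge2/3$.

The joint law of $(N_j)_{j\le K}$ and the first action taken at $z$ is the same in the two instances. So in one of them, with probability at least $1/3$, $E$ holds and this first action is bad. On $E$, condition \eqref{eq:rare} holds in every episode $j+1$ after the first visit, because $m=j-N_j>j/4$. By induction, all of these episodes use the bad action. There are at least $K/2$ of them and each has regret $p/4$. The total is at least $pK/8=\sqrt{K/\alpha}/16000$.\qed

\subsection{Proof of Theorem \ref{thm:opt}}

\noindent\textbf{The instance.} For each distinct value $\epsilon$ in the sequence there is an initial state $x_\epsilon$ and a common state $y_\epsilon$. There are also a rare state $z$ and two absorbing states $s_+,s_-$. The reward is $1$ at $s_+$ and $0$ elsewhere. Episode $k$ starts at $x_{\epsilon_k}$. From $x_\epsilon$, both actions lead to $z$ with probability $\epsilon$ and to $y_\epsilon$ otherwise. The actions are called \emph{safe} and \emph{risky}. For a scalar $t$ and $s\in\{y_\epsilon,z\}$, let
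\[
P^t(s_\pm|s,a)=\tfrac12\pm c(s,a)\,t,\qquad c(y_\epsilon,\cdot)=\epsilon,\quad c(z,\text{safe})=0,\quad c(z,\text{risky})=-\tfrac14.
\]
Set $c=0$ at all other states, and define
\[
\bphi(s'|s,a)=\tfrac1{\sqrt2}\Big(P^0(s'|s,a),\ c(s,a)\big(\ind\{s'=s_+\}-\ind\{s'=s_-\}\big)\Big).
\]
Assumption~\ref{as:mix} holds with $C_{\btheta}=2$ and $\Theta=\{\sqrt2(1,t):|t|\le1\}$. The true model has $t=-1$ at every step. Its only positive gaps are $\gap_h(z,\text{safe})=(H-h)/4$ for $h<H$, so $\gmin=1/4$.

Call a policy safe or risky according to its action at $z$ in step 2. In episode $k$, a safe policy has regret $(H-2)\epsilon_k/4$. The states $y_\epsilon$ and $z$ are visited only at step 2, so only the step-2 parameter $t$ of a model matters. We have
\begin{equation}\label{eq:mono}
V^*_{M,1}(x_\epsilon)=(H-2)\Big(\tfrac12+(1-\epsilon)\epsilon t+\tfrac\epsilon4(-t)_+\Big).
\end{equation}
This is strictly increasing in $t$, because $\epsilon\le1/16$. If $t>0$, every optimal policy of the model is safe.

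We generate the interaction from the following independent variables. The indicator $I_k$ says whether episode $k$ visits $z$. The sign $Y_k\in\{\pm1\}$ is the outcome at $y_{\epsilon_k}$, used when $I_k=0$. The signs $O_1,O_2,\dots$ are the outcomes of the successive plays of the risky action at $z$. The outcomes of the safe action and the randomness of the algorithm are drawn independently as well.

\medskip
\noindent\textbf{Part (a).} Let $c_j=c(s_2^j,a_2^j)$, let $\sigma_j=\pm1$ according as $s_3^j=s_\pm$, and put $S_k=\sum_{j<k}c_j\sigma_j$. In every model the optimal step-3 value is $H-2$ at $s_+$ and $0$ at $s_-$. Up to terms that do not involve $t$, the two losses in Definition~\ref{def:opt} are therefore
\[
(H-2)^2\sum_{j<k}(c_jt-\sigma_j/2)^2\qquad\text{and}\qquad-\sum_{j<k}\log(1/2+c_j\sigma_jt).
\]
Both are convex, and their derivatives at $t=0$ are negative multiples of $S_k$. A ridge penalty changes neither fact. So if $S_k>0$, then $\hat M_k$ has $t>0$. By \eqref{eq:mono}, $M_k$ then has $t>0$ as well. We have shown that
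\begin{equation}\label{eq:lock}
S_k>0\quad\Longrightarrow\quad\pi_k\text{ is safe}.
\end{equation}

Let $\kappa\le\infty$ be the first episode in which the risky action is played at $z$, and let $N=\sum_{k\le\kappa}\epsilon_k\ind\{\pi_k\text{ is risky}\}$. Consider the events
\[
E_1=\{O_1=-1\},\qquad E_2=\Big\{\sum_{j\le k}\epsilon_j(1-I_j)Y_j>-\tfrac14\text{ for all }k\Big\},\qquad E_3=\{N\le4\}.
\]
We have $\Pr(E_1)=1/4$. The summands in $E_2$ are independent, with means at least $-2\epsilon_j^2$ and variances at most $\epsilon_j^2$. By Kolmogorov's inequality, the partial sums stay within $1/8$ of their means with probability at least $1-64/256$. These means are at least $-1/128$, so $\Pr(E_2)\ge3/4$.

The event $\{k\le\kappa,\ \pi_k\text{ is risky}\}$ is determined before $I_k$ is drawn. Hence
\[
\EE N=\EE\sum_{k\le\kappa}I_k\ind\{\pi_k\text{ is risky}\}=\Pr(\kappa<\infty)\le1,
\]
and $\Pr(E_3)\ge3/4$. Neither $E_2$ nor $E_3$ depends on the variables $O_i$. Therefore $\Pr(E_1\cap E_2\cap E_3)\ge1/8$.

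On this intersection, episode $\kappa$ contributes $+1/4$ to the score $S_k$. The visits to common states always contribute more than $-1/4$ in total, and safe plays contribute zero. By \eqref{eq:lock} and induction, $S_k>0$ and $\pi_k$ is safe for every $k>\kappa$. So the sum of $\epsilon_k$ over all episodes with a risky policy equals $N\le4$, which proves (a).

\medskip
\noindent\textbf{Part (b).} Let $E$ be the event that every $\pi_k$ is safe. Suppose first that the true model has $t=+1$. With probability at least $1-\delta$ it lies in every set, and then \eqref{eq:mono} forces every maximizer to have $t=1$. So $E$ has probability at least $1-\delta$ under $t=+1$.

Whether $E$ occurs does not depend on the variables $O_i$. Among the other variables, only the law of $(Y_k)$ changes between $t=+1$ and $t=-1$. The Kullback--Leibler divergence between the two laws is
\[
\sum_k2\epsilon_k\log\frac{1+2\epsilon_k}{1-2\epsilon_k}\le10\sum_k\epsilon_k^2\le\frac{10}{256}.
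\]
By Pinsker's inequality their total variation distance is less than $1/4$. Thus $E$ has probability at least $3/4-\delta$ under $t=-1$.\qed

\subsection{Proof of Theorem \ref{thm:np}}

Take a Label Cover instance as in Lemma~\ref{lem:lc}, with isolated vertices removed. We build an MDP with $H=4$ and two actions, \emph{stay} and \emph{enter}, which differ only at the initial state $x$. The other states are a sink, the edges $e$, the pairs $(e,i)$ and the triples $(e,i,j)$, where $i,j\in[q]$.

From $x$, staying leads to the sink and entering leads to a uniformly random edge. For $e=(v,v')$, the state $e$ moves to $(e,i)$ with probability $p(v,i)$, and $(e,i)$ moves to $(e,i,j)$ with probability $p(v',j)$. The triples and the sink move to the sink. The only nonzero rewards are $r_1(x,\text{stay})=1/2$ and $r_4((e,i,j),\cdot)=\ind\{(i,j)\in R_e\}$.

These kernels are linear in the vector $(1,p)$, whose first coordinate carries the known transitions. The dimension $d$ is one more than $q$ times the number of vertices. Dividing the features by $q$ ensures $\|\bphi_V\|\le1$. With $C_{\btheta}=d^2$, the set $\Theta$ consists exactly of the vectors $q\cdot(1,p)$ in which every $p(v,\cdot)$ is a probability distribution. The construction takes polynomial time.

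In any model, the value of entering at step 1 is the expected fraction of edges satisfied by a random labeling. This labeling draws the left labels from the step-2 parameter and the right labels from the step-3 parameter, all independently.

Choose a polynomial $K$ for which the assumed regret bound is at most $K/4$. Run the algorithm for up to $K$ episodes from $x$, and accept as soon as it enters. Until it enters, every trajectory goes directly to the sink, so the run can be simulated without knowing the true model.

Suppose that no labeling satisfies more than a quarter of the edges. Then entering has value at most $1/4$ in every model. Every model has $\gmin\ge1/4$, and entering is optimal in none of them. A proper algorithm never enters, so we reject.

Suppose that some labeling satisfies every edge, and let it define the true model. Then $\gmin=1/2$, and each episode that stays has regret $1/2$. Hence $(K/2)\Pr(\text{never enter})\le K/4$, and we accept with probability at least $1/2$. This is a randomized polynomial-time algorithm with one-sided error for an NP-hard problem.\qed

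\section{Proof of Lemmas in Section \ref{sec:proof}}\label{app:lemmas}

We use the following inequality twice. For distributions $P,Q$ and a function $f$ with $|f|\le1$,
\begin{equation}\label{eq:hell}
|Qf-Pf|\le2\sqrt{D(P,Q)\cdot Pf^2}+D(P,Q).
\end{equation}
It follows from $Q-P=2\sqrt P(\sqrt Q-\sqrt P)+(\sqrt Q-\sqrt P)^2$ and the Cauchy--Schwarz inequality.

\subsection{Proof of Lemma \ref{lem:first}}

For $h<\tau$ the action $a_h$ is optimal, so
\[
V_h^*(s_h)-V_h^\pi(s_h)=[\PP_h(V_{h+1}^*-V_{h+1}^\pi)](s_h,a_h).
\]
The process $V_h^*(s_h)-V_h^\pi(s_h)$ stopped at $\tau$ is therefore a martingale, which gives the equality. If $\tau=H+1$, then $X=0$. Otherwise $X\ge\gap_\tau(s_\tau,a_\tau)\ge\gmin$. In both cases $X\le X^2/\gmin$. The second bound is Jensen's inequality.\qed

\subsection{Proof of Lemma \ref{lem:conf}}

Applying Assumption~\ref{as:mix} to indicator functions, one coordinate and one sign at a time, gives $\sum_{s'}\|\bphi(s'|s,a)\|\le2d$. Let $\rho=1/(2dK^2)$, and let $\mathcal N\subseteq\Theta$ be a $\rho$-net of $\Theta$ with $|\mathcal N|\le(1+4dC_{\btheta}K^2)^d$. For $\btheta^\circ\in\mathcal N$ and $h\in[H]$, define
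\[
\bar P(s'|s,a)=P_{\btheta^\circ}(s'|s,a)+\rho\|\bphi(s'|s,a)\|,\qquad
z_j=\sum_{s'}\sqrt{\bar P(s'|s_h^j,a_h^j)\,\PP_h(s'|s_h^j,a_h^j)}>0.
\]
The products
\[
\prod_{j\le k}\frac1{z_j}\sqrt{\frac{\bar P(s_{h+1}^j|s_h^j,a_h^j)}{\PP_h(s_{h+1}^j|s_h^j,a_h^j)}}
\]
form a nonnegative martingale with mean one. By Ville's inequality and a union bound, with probability at least $1-\delta$ they are at most $H|\mathcal N|/\delta$ for all $k$, $h$ and $\btheta^\circ$.

Let $\btheta\in\Theta$ be within distance $\rho$ of $\btheta^\circ$. Then $P_{\btheta}\le\bar P$, and $\bar P-P_{\btheta}$ has total mass at most $2d\rho=1/K^2$. Using $\sqrt{\bar P}\le\sqrt{P_{\btheta}}+\sqrt{\bar P-P_{\btheta}}$ and the Cauchy--Schwarz inequality, we get $z_j\le1-D_{j,h}(\btheta)/2+1/K$. Taking logarithms in the martingale bound gives, for all $k\le K$,
\[
\ell_{k,h}(\btheta)-\ell_{k,h}(\btheta_h^*)+\sum_{j\le k}D_{j,h}(\btheta)\le2+2\log(H|\mathcal N|/\delta)\le\beta.
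\]
In particular, $\btheta_h^*$ is never removed. Every $\btheta\in\cC_{k+1,h}$ then has $\ell_{k,h}(\btheta)\ge\ell_{k,h}(\btheta_h^*)-\beta$, and so $\sum_{j\le k}D_{j,h}(\btheta)\le2\beta$.\qed

\subsection{Proof of Lemma \ref{lem:sum}}

Fix $h$. The set $\cC_{k,h}$ is compact, so $D_{k,h}$ attains its maximum $\eta_k$ on it at some $\btheta^{(k)}$. Since $\sqrt D$ is a metric, $\omega_{k,h}(s_h^k,a_h^k)\le4\eta_k$.

Fix $\epsilon\in[1/K,2]$. We place the indices $k$ with $\eta_k\ge\epsilon$, in increasing order, into $\lceil2\beta/\epsilon\rceil\le3\beta/\epsilon$ buckets. Index $k$ goes to a bucket whose current members $j$ satisfy $\sum_jD_{j,h}(\btheta^{(k)})\le\epsilon$. Such a bucket exists by Lemma~\ref{lem:conf}.

We now bound the size of one bucket. For a member $j$, let $P$ and $Q$ be the next-state distributions at $(s_h^j,a_h^j)$ under $\btheta_h^*$ and $\btheta^{(j)}$. Define, with $0/0=0$,
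\[
f_j=\frac{\sqrt Q-\sqrt P}{\sqrt Q+\sqrt P},\qquad\xb_j=\frac{\bphi_{f_j}(s_h^j,a_h^j)}{\sqrt{\eta_j}},\qquad\vb_j=\btheta^{(j)}-\btheta_h^*.
\]
Then $|f_j|\le1$, $Qf_j-Pf_j=\eta_j$ and $Pf_j^2\le\eta_j$. It follows that $\la\xb_j,\vb_j\ra^2=\eta_j\ge\epsilon$ and $\|\xb_j\|^2\le4/\epsilon$. For members $j<k$ we have $D_{j,h}(\btheta^{(k)})\le\epsilon\le\eta_j$, so \eqref{eq:hell} gives
\[
\la\xb_j,\vb_k\ra^2\le9D_{j,h}(\btheta^{(k)}).
\]
Let $\Lambda_k=\frac{\epsilon}{4C_{\btheta}^2}\Ib+\sum_j\xb_j\xb_j^\top$, where the sum is over the members $j<k$. Then $\|\vb_k\|_{\Lambda_k}^2\le10\epsilon$, and the Cauchy--Schwarz inequality gives $\|\xb_k\|^2_{\Lambda_k^{-1}}\ge1/10$. Each new member therefore multiplies the determinant by at least $1.1$. In total the determinant grows by a factor of at most $(1+16KC_{\btheta}^2/\epsilon^2)^d$. So a bucket has at most $m=11d\log(1+16C_{\btheta}^2K^3)$ members.

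We conclude that at most $3\beta m/\epsilon$ indices have $\eta_k\ge\epsilon$. Hence
\[
\sum_{k=1}^K\eta_k=\int_0^2\#\{k:\eta_k\ge\epsilon\}\,d\epsilon\le1+3\beta m\log(2K).
\]
Multiplying by $4$ completes the proof.\qed

\subsection{Proof of Lemma \ref{lem:sim}}

Write $\EE=\EE_{M,\pi}$ and $\EE'=\EE_{M',\pi}$. We show that every function $G$ of the trajectory with values in $[0,1]$ satisfies
\begin{equation}\label{eq:sim}
|\EE'G-\EE G|\le4\sqrt{u\,\EE G^2}+15u.
\end{equation}
The first claim follows by taking $G=W$, since $\EE W^2\le u$. The second follows by taking $G$ to be the return divided by $H$, since $u\le1$.

Let $G_i$ be the expectation of $G$ when the prefix $s_h,\dots,s_i$ is continued in $M'$ under $\pi$. This is defined for every prefix, and $G_h=\EE'G$ and $G_{H+1}=G$. Let $m_i$ and $v_i$ be the conditional mean and variance of $G_{i+1}$ given this prefix, computed in $M$. Applying \eqref{eq:hell} to $f=G_{i+1}-m_i$ gives
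\[
b_i:=|G_i-m_i|\le2\sqrt{\omega_iv_i}+\omega_i,\qquad\text{where }\omega_i=\omega_i(s_i,a_i).
\]
Let $\sigma$ be the first $i\le H$ with $\omega_h+\dots+\omega_i\ge1$, and let $\sigma=H+1$ if there is none. This is a stopping time. It satisfies $\sum_{i<\sigma}\omega_i\le W$, and the event $\{\sigma\le H\}$ has probability at most $u$ in $M$. Put $B=\EE\sum_{i<\sigma}b_i$.

Since $G_i,m_i\in[0,1]$, we have $v_i\le\EE[G_{i+1}^2\,|\,s_h,\dots,s_i]-G_i^2+2b_i$. Summing up to $\sigma$ gives
\[
\EE\sum_{i<\sigma}v_i\le\EE G_\sigma^2+2B\le\EE G^2+u+2B.
\]
By the Cauchy--Schwarz inequality,
\[
B\le2\sqrt{u(\EE G^2+u+2B)}+u\le2\sqrt{u\,\EE G^2}+3u+\frac B2+4u.
\]
Thus $B\le4\sqrt{u\,\EE G^2}+14u$. Finally,
\[
|\EE G-G_h|\le|\EE(G-G_\sigma)|+|\EE G_\sigma-G_h|\le u+B,
\]
which proves \eqref{eq:sim}.\qed

\section{Auxiliary Lemmas}

\begin{lemma}[After \citealp{jin2020}]\label{lem:jin}
Under Assumption~\ref{as:lin}, let $\beta=cdH\sqrt{\log(2dT)}$ with $c$ a large enough absolute constant. With probability at least $1-1/T$, Algorithm~\ref{alg:lin} satisfies, for all $(k,h,s,a)$,
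\[
\big|\la\bphi(s,a),\wb_h^k\ra-r_h(s,a)-[\PP_hV_{h+1}^k](s,a)\big|\le b_h^k(s,a).
\]
\end{lemma}

\begin{proof}
We recall the argument to show that it does not depend on how actions are chosen. Let $\mathcal V$ consist of the truncations to $[0,H]$ of the functions $\max_a\{\la\bphi(\cdot,a),\wb\ra+\beta\|\bphi(\cdot,a)\|_{\Lambda^{-1}}\}$ with $\|\wb\|\le2T$ and $\Lambda\succeq\Ib$. It contains every $V_h^k$ with $h\le H$. Lemmas D.4 and D.6 of \citet{jin2020} apply to arbitrary adapted actions. For each $h$ and $\epsilon>0$, they show that with probability at least $1-\delta'$, for all $k\le K$ and $V\in\mathcal V$,
\begin{align*}
&\Big\|\sum_{j<k}\bphi_h^j\big(V(s_{h+1}^j)-[\PP_hV](s_h^j,a_h^j)\big)\Big\|^2_{(\Lambda_h^k)^{-1}}\\
&\quad\le4H^2\Big(\frac d2\log(1+K)+d\log\Big(1+\frac{8T}{\epsilon}\Big)+d^2\log\Big(1+\frac{8\sqrt d\beta^2}{\epsilon^2}\Big)+\log\frac1{\delta'}\Big)+8K^2\epsilon^2.
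\end{align*}
With $\epsilon=1/K$ and $\delta'=1/(HT)$, the right side is at most $\beta^2/4$ for large $c$. We have $r_h+\PP_hV_{h+1}^k=\la\bphi,\vb\ra$ for some $\vb$ with $\|\vb\|\le2H\sqrt d\le\beta/2$. The vector $\Lambda_h^k(\wb_h^k-\vb)$ equals the sum above for $V=V_{h+1}^k$, minus $\vb$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{lemma}[\citealp{abbasi2011}, Lemma 11]\label{lem:ellip}
If $\xb_1,\dots,\xb_K\in\RR^d$ have norm at most $1$ and $\Lambda_k=\Ib+\sum_{j<k}\xb_j\xb_j^\top$, then $\sum_{k\le K}\|\xb_k\|^2_{\Lambda_k^{-1}}\le2d\log(1+K)$.
\end{lemma}

\begin{lemma}[Gaussian Poincar\'e inequality; see \citealp{boucheron2013}]\label{lem:poincare}
If $F:\RR^d\to\RR$ is Lipschitz and $\gb\sim N(0,\Ib)$, then $\mathrm{Var}(F(\gb))\le\EE\|\nabla F(\gb)\|^2$.
\end{lemma}

\begin{lemma}[Label Cover; \citealp{arora1998,raz1998}]\label{lem:lc}
There is a constant $q$ for which the following problem is NP-hard. The input is a bipartite graph with a relation $R_e\subseteq[q]^2$ on each edge $e$. A labeling of the vertices by $[q]$ satisfies $e$ if the labels of its left and right endpoints form a pair in $R_e$. The task is to distinguish instances in which some labeling satisfies all edges from instances in which no labeling satisfies more than a quarter of them.
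\end{lemma}

\end{document}
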